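# On polynomial-time estimation in partial linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that estimating the slope in a partial linear model and learning the nuisance function are computationally equivalent problems in two settings. For a randomized binary regressor, Gaussian errors and a bounded nuisance function, any estimator of the slope can be turned into a regression algorithm, and conversely, in polynomial time and with almost the same sample size. This gives the exact efficiency bound for polynomial-time estimators over any family of such functions. Under a lattice hardness assumption, this bound exceeds the classical one in a single-index model. For a binary response and a confounded binary regressor with overlap, two-valued nuisance functions and an arbitrary design law, a consistent polynomial-time estimator exists if and only if a doubly robust one does.

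## 1 Introduction

Consider the partial linear model

$$Y_i=\theta Z_i+m(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

Here $|\theta|\le 1$, the $X_i$ have an arbitrary law $q$, the $Z_i$ are uniform on $\{-1,1\}$, the $\xi_i$ are standard normal, and all these variables are independent. The nuisance function satisfies $|m|\le B$ with $B$ known. This is a randomized experiment with a constant effect. We write $P=(q,m)$ and measure an estimator $T$ by

$$V(T,P)=n\sup_{|\theta|\le 1}\mathbf E(T-\theta)^2 .$$

The classical efficiency bound is $1$.

Golubev and Härdle (2000) treat deterministic $Z_i$ and $m$ in a Sobolev ball. They start from an expansion which, in our normalization, gives a penalized least squares estimator the risk $1+(1+o(1))\,IMSE$. Here $IMSE$ is the integrated mean squared error of the underlying smoother. They use this to select the penalty, and they note that the search trades computing time against risk. Many estimators have since been built from a fitted regression function (Wager et al. (2016), Chernozhukov et al. (2018)).

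Is the link between the two risks a property of these estimators, or of the problem? The question matters when $m$ can be estimated in principle but no fast algorithm is known. Since $\theta$ is a single number, one might hope to reach it by a shortcut. We prove that there is none.

The closest earlier result is due to Klaassen (1987). He showed that a locally asymptotically linear estimator yields a consistent estimator of its influence function. That is a limit theorem for regular procedures, and it does not compare the two risks at a given sample size. Structure-agnostic lower bounds (Balakrishnan, Kennedy and Wasserman (2023), Jin and Syrgkanis (2024), Gu et al. (2026), Hu and Simchi-Levi (2026)) concern the worst nuisance compatible with given error budgets. They do not describe what is computable for a particular class. In learning theory, Vadhan (2017) and Kothari and Livni (2018) proved that distinguishing true labels from random ones is equivalent to learning. Section 3 builds on that idea.

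By a *regression sample* we mean independent pairs $(X_i,W_i)$ with $W_i=m(X_i)+\xi_i$. A *denoiser* is a function $f(x,w)$. Its loss on a new pair is

$$L(f)=\mathbf E\,[f(X,W)-m(X)]^2 .$$

If $f$ ignores $w$, we call it a *predictor*, and $L(f)$ is its integrated squared error. A *learner* maps a regression sample to a denoiser.

A *reduction* builds one procedure from another, using it only as a subroutine and without knowing $P$. It makes polynomially many (in $n$) calls and operations, and so does each evaluation of a denoiser that it outputs. All procedures may be randomized. The letters $C,c$ denote positive constants depending at most on $B$.

**Theorem 1** *Let $n\ge2$.*

*(a) A reduction turns any estimator $T$ based on $n$ observations from (1) into a learner based on $n-1$ observations, whose output satisfies, for every $P$,*

$$\mathbf E L(\hat f)\le V(T,P)-1+10/n. \tag{2}$$

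*It also gives a predictor whose expected loss is at most $C$ times the right-hand side.*

*(b) A reduction turns any learner based on $n-1$ observations, with output $\hat f$, into an estimator based on $n$ observations such that, for every $P$,*

$$V(T,P)-1\le C\,[\mathbf E L(\hat f)+1/n]. \tag{3}$$

Thus every estimator contains a regression algorithm whose error is bounded by its second order term, up to $10/n$. No linearity, smoothness or stability of the estimator is assumed. The inequalities hold at each $P$ separately, so they transfer adaptation properties as well as running times. To extract the regression algorithm, we add a fictitious treatment effect to a regression sample, let $T$ estimate it, and correlate the error with the fictitious assignment of one unit.

## 2 The polynomial-time efficiency bound

When $m$ cannot be learned accurately, the constant in (3) affects the first order term. To find the exact relation, put

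$$L_0=\frac{B^2}{1+B^2},\qquad \Lambda(f)=\frac1{1-\min\{L(f),L_0\}} .$$

The truncation is natural, since the denoiser $f(x,w)=L_0w$ always has loss at most $L_0$. The next theorem is the main result for model (1).

**Theorem 2** *Let $\varepsilon>0$, $n\ge n_0(\varepsilon,B)$ and $n'=\lceil(1+\varepsilon)n\rceil$.*

*(a) A reduction turns any estimator $T$ based on $n$ observations into a learner based on $n'$ observations with $\mathbf E\Lambda(\hat f)\le V(T,P)+\varepsilon$ for every $P$.*

*(b) A reduction turns any learner based on $n$ observations into an estimator based on $n'$ observations with $V(T,P)\le\mathbf E\Lambda(\hat f)+\varepsilon$ for every $P$.*

If a predictor has loss $R$, the best linear shrinkage of $w$ towards it has loss $L=R/(1+R)$. Then $1/(1-L)=1+R$, in agreement with the expansion used by Golubev and Härdle.

Now let $\mathcal P_d$, $d=1,2,\dots$, be arbitrary families of pairs $(q,m)$ on $\mathbf R^d$ with $|m|\le B$. Call a procedure *polynomial* if it uses at least $d$ observations and its running time on all inputs is polynomial in $d$. For a learner this includes the time to evaluate its output. Define

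$$V_{\rm pol}=\inf_T\limsup_{d\to\infty}\sup_{P\in\mathcal P_d}V(T,P),\qquad L_{\rm pol}=\inf_{\hat f}\limsup_{d\to\infty}\sup_{P\in\mathcal P_d}\mathbf EL(\hat f),$$

with infima over polynomial procedures.

**Theorem 3** *For any such families,*

$$V_{\rm pol}=\frac1{1-L_{\rm pol}} .$$

*Moreover, $V_{\rm pol}=1$ if and only if polynomial learners can output predictors whose worst-case expected loss is arbitrarily small as $d\to\infty$.*

The bound can be evaluated in a smooth parametric model. We use the continuous learning with errors assumption.

**(H)** Let $X\sim\mathcal N(0,I_d)$, let $e\sim\mathcal N(0,1)$, and let $u$ be a hidden uniform unit vector. For every fixed $\tau>0$, no polynomial algorithm distinguishes, with nonvanishing advantage, samples of $(X,\ \sqrt d\,u^TX+d^{-\tau}e \bmod 1)$ from samples whose second coordinate is uniform on $[0,1)$ and independent of $X$.

Bruna et al. (2021) showed that (H) follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors. Song, Zadik and Bruna (2021) applied it to the learning of periodic functions.

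**Corollary** *Let $q=\mathcal N(0,I_d)$ and $m(x)=B\cos(2\pi\sqrt d\,u^Tx)$, where $B>0$ and $u$ is an unknown unit vector. Without a time limit, $V(T,P)\to1$ is attainable uniformly in $u$ with $n=d^2$. Under (H),*

$$V_{\rm pol}=1/I_B>1 .$$

*Here $I_B$ is the Fisher information for location of $B\cos(2\pi\omega)+\xi$, with $\omega$ uniform on $[0,1]$ and independent of $\xi$. Also $1/I_B\to\infty$ as $B\to\infty$.*

**Remark 1.** We describe the reductions in exact arithmetic. A polynomial subroutine reads polynomially many digits of each real argument. Every response passed to it below is uniform or has a standard Gaussian component. Computing with polynomially many extra digits therefore changes the digits it reads only with exponentially small probability.

## 3 Dependent regressors

When $Z$ depends on $X$, consistency itself is at stake. Let $X\in\{0,1\}^d$ and $Z,Y\in\{-1,1\}$. A response in $[-1,1]$ reduces to this case by randomized rounding. Given classes $\mathcal G_d,\mathcal M_d$ of real functions, consider all laws such that

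$$\mathbf E[Z\mid X]=g(X)\in[-\tfrac12,\tfrac12],\qquad \mathbf E[Y\mid X,Z]=\theta Z+m(X),\qquad g\in\mathcal G_d,\ m\in\mathcal M_d. \tag{4}$$

The law of $X$ is arbitrary and unknown.

In this section an algorithm receives an accuracy $\varepsilon$. It is *polynomial* if its time and sample size are polynomial in $d$ and $1/\varepsilon$. Functions and partitions are output as programs running in polynomial time, and partitions have polynomially many cells. We call $\theta$ *estimable* if a polynomial algorithm achieves $\mathbf E|T-\theta|\le\varepsilon$ under every law (4).

For a set $A$ of covariate values, define the crude contrast

$$\theta_A=\tfrac12\{\mathbf E[Y\mid Z=1,X\in A]-\mathbf E[Y\mid Z=-1,X\in A]\}.$$

**Theorem 4** *Let $\mathcal G_d$ and $\mathcal M_d$ contain the constants.*

*(a) $\theta$ is estimable if and only if a polynomial algorithm outputs, under every law (4), a partition with*

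$$\mathbf E\sum_A\mathbf P(X\in A)\,|\theta_A-\theta|\le\varepsilon .$$

*(b) Suppose $\theta$ is estimable. Consider duplicated observations $(X,Z,Z',Y,Y')$, in which the four signs are independent given $X$ with means $g,g,m,m$. Here $g\in\mathcal G_d$, $m\in\mathcal M_d$, $|g|,|m|\le1/2$, and the law of $X$ is arbitrary. From such observations a polynomial algorithm outputs a partition whose cell means $\bar g,\bar m$ satisfy*

$$\mathbf E\,[g(X)-\bar g(X)]^2\,[m(X)-\bar m(X)]^2\le\varepsilon .$$

By (a), any consistent polynomial method can be replaced by stratification on a learned score. By (b), it contains an algorithm that makes the pointwise product of the two nuisance errors small. For two-valued functions no duplicates are needed, and the condition becomes necessary and sufficient.

**Theorem 5** *Let $\mathcal C_1,\mathcal C_2$ be nonempty classes, indexed by $d$, of functions with values $\pm1$. Let $\mathcal G_d$ and $\mathcal M_d$ consist of all $a+b\chi$ with $a,b$ real and $\chi\in\mathcal C_1$, respectively $\chi\in\mathcal C_2$. The following are equivalent.*

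*(a) $\theta$ is estimable.*

*(b) There is an algorithm with the following property, for all $\chi_1\in\mathcal C_1$, $\chi_2\in\mathcal C_2$ and all laws of $X$. It observes samples of $(X,\chi_1(X)e_1,\chi_2(X)e_2)$, where $e_1,e_2$ are signs with known mean $\gamma\in(0,1]$, independent of each other and of $X$. In time polynomial in $d,1/\varepsilon,1/\gamma$ it outputs functions $j(x)\in\{1,2\}$ and $h(x)\in\{-1,1\}$ with*

$$\mathbf P\{h(X)\ne\chi_{j(X)}(X)\}\le\varepsilon ,$$

*the probability being over the sample, the algorithm and a new $X$.*

*(c) A polynomial algorithm outputs, under every law (4), functions $|\hat g|\le1/2$ and $|\hat\mu_{\pm1}|\le1$ with*

$$\mathbf E\,|\hat g(X)-g(X)|\sum_{z=\pm1}|\hat\mu_z(X)-\theta z-m(X)|\le\varepsilon .$$

Condition (c) makes the doubly robust estimator of Robins, Rotnitzky and Zhao (1994) consistent. So, in this model, that estimator succeeds with suitable polynomial learners whenever any polynomial method does.

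**Remark 2.** Condition (b) asks for one of the two functions at each point, and the choice may vary with the point. Neither class need be learnable. For instance, let $\mathcal C_1$ consist of all functions equal to $1$ on one half of the cube, and $\mathcal C_2$ of all functions equal to $1$ on the other half. Hu and Peale (2023) study the sample complexity of related problems involving two classes.

If $\mathcal C_2\subseteq\mathcal C_1$, then (b) is equivalent to learning $\mathcal C_2$ under random classification noise of known rate (Angluin and Laird (1988)). In one direction take $j\equiv2$. In the other, split each label by (11) below and take $\chi_1=\chi_2$. For parity functions, therefore, estimating $\theta$ is equivalent to distribution-free learning of parities with noise.

**Remark 3.** Theorems 4 and 5 concern consistency, not root-$n$ rates, and they lose a polynomial factor in sample size. Some loss is to be expected, since quadratic functionals can require fewer observations than learning does (Kong and Valiant (2018)). We do not know whether duplicates can be avoided in Theorem 4(b) for general classes. We also do not determine the best constant in (3).

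## 4 Proofs

We begin with three lemmas for model (1). Write $[x]_K$ for $x$ truncated to $[-K,K]$. Truncating a denoiser at $B$ does not increase its loss. All $o(1)$ and $o_P(1)$ terms are uniform in $P$ and in the procedure being reduced.

Let $\vartheta$ have density $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$, and put $\rho=p'(\vartheta)/p(\vartheta)$. Then $\mathbf E\rho=0$ and $\mathbf E\rho^2=\pi^2$. The first lemma is the identity behind the van Trees inequality (Gill and Levit (1995)).

**Lemma 1** *Fix $y,z\in\mathbf R^n$, $\delta>0$, $0<K\le\infty$ and a bounded measurable $T$. Let $N\sim\mathcal N(0,I_n)$ be independent of $\vartheta$, and let $U=[\sqrt n\{T(y+\delta N+\vartheta z)-\vartheta\}]_K$. Then*

$$\mathbf E\,U\,(z^TN/\delta+\rho)=\sqrt n\,\mathbf P(|U|<K).$$

*Proof.* Put $Y=y+\delta N+\vartheta z$. The logarithmic derivative in $\vartheta$ of the joint density of $(\vartheta,Y)$ is $z^TN/\delta+\rho$. For fixed $Y$, the function $U$ is Lipschitz in $\vartheta$, with derivative $-\sqrt n\,\mathbf 1\{|U|<K\}$ almost everywhere. Integrate by parts, using $p(\pm1)=0$. □

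For a denoiser $f$ put $a(f)=\mathbf E\,\xi(W-f)$ and $b(f)=\mathbf E(W-f)^2$. Since $f-m=\xi-(W-f)$,

$$L(f)=1-2a(f)+b(f). \tag{5}$$

The next lemma is a finite difference form of the risk estimate of Stein (1981).

**Lemma 2** *If $|f|\le B$, then $a(f)$ and $L(f)$ can be estimated from a regression sample of size $l$, with $3l$ evaluations of $f$ and mean squared error at most $Cl^{-1/2}$.*

*Proof.* Let $h=l^{-1/4}$ and

$$\hat a=1-\frac1{2hl}\sum_{i=1}^l[f(X_i,W_i+h)-f(X_i,W_i-h)].$$

We have $a(f)=1-\mathbf E\,\xi f$ and $\mathbf Ef(X,W\pm h)=\mathbf Ef(X,W)e^{\pm h\xi-h^2/2}$. So the bias is at most $Ch$. The variance is at most $B^2/(h^2l)$. Estimate $b(f)$ by its sample mean and use (5). □

When reducing from an estimator $T$, we first truncate it at $1$ and permute its observations at random. This does not increase $V$. Let $D=(X_i,W_i)_{i\le n}$ be a regression sample. Draw $Z$, $N$ and $\vartheta$ independently of $D$ and of each other, and set

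$$U=\big[\sqrt n\,\{T(X,Z,W+\delta N+\vartheta Z)-\vartheta\}\big]_K,\qquad s_i=\sqrt n\,\mathbf E[Z_iU\mid D],\qquad s_0=\sqrt n\,\mathbf E[\rho U\mid D]. \tag{6}$$

The $s_i$ are functions of $D$ that do not depend on $P$, and they can be approximated by simulation. The variables $Z_1,\dots,Z_n,\rho/\pi$ are orthonormal and independent of $D$. Bessel's inequality gives

$$\sum_{i=1}^ns_i^2+s_0^2/\pi^2\le n\,\mathbf E[U^2\mid D]. \tag{7}$$

Lemma 1 controls the mean of $\xi_is_i$. For Theorem 2 we must also control it conditionally on the training data, although $T$ may be arbitrarily unstable. We do so by adding a little noise and averaging over a small part of the sample.

**Lemma 3** *Suppose $V=V(T,P)\le1+B^2$. In (6) take $\delta=n^{-1/3}$ and $K=\log n$. Let $k=\lceil n^{3/4}\rceil$, let $D_0$ be the first $n-k$ pairs, and put*

$$\bar s(x,w)=\mathbf E[s_n\mid D_0,X_n=x,W_n=w],\qquad \bar a=\mathbf E[\xi_n\bar s(X_n,W_n)\mid D_0],\qquad \bar b=\mathbf E[\bar s(X_n,W_n)^2\mid D_0].$$

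*Then $\mathbf E\bar b\le\mathbf Es_n^2\le\mathbf EU^2\le V+o(1)$ and $\mathbf E|\bar a-1|=o(1)$.*

*Proof.* The total variation distance between the laws of $\xi+\delta N$ and $\xi$ is at most $\sqrt n\,\delta^2=n^{-1/6}$. Hence $\mathbf EU^2\le V+K^2n^{-1/6}$, and so $\mathbf P(|U|=K)=o(1)$. Jensen's inequality, (7) and symmetry give the first claim.

Let $\phi=\operatorname{sign}(\bar a-1)$, a symmetric function of $D_0$. For a $k$-subset $S$ of $\{1,\dots,n\}$, let $\phi_S$ be $\phi$ evaluated on the pairs outside $S$. Let $\Phi$ be the average of $\phi_S$ over all $S$, and $\Phi_i$ the average over $S\ni i$. Note that $\Phi_i$ does not depend on pair $i$.

For fixed $D$ and uniform $S$ we have $\Phi_i-\Phi=(n/k)\operatorname{Cov}(\phi_S,\mathbf 1\{i\in S\})$. The covariance matrix of these indicators has norm $k(n-k)/(n(n-1))\le k/n$. Since $|\phi_S|\le1$,

$$\sum_i(\Phi_i-\Phi)^2\le n/k. \tag{8}$$

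The variable $U$ depends on $(\xi_i,N_i)$ only through $\xi_i+\delta N_i$, which is independent of $\xi_i-N_i/\delta$. Thus $\xi_i-N_i/\delta$ is independent of $\Phi_iZ_iU$. Together with symmetry this gives

$$\mathbf E\,\phi\bar a=\frac1{\sqrt n}\sum_i\mathbf E\,\Phi_iZ_i\xi_iU=\frac1{\delta\sqrt n}\sum_i\mathbf E\,\Phi_iZ_iN_iU .$$

The $Z_iN_i$ are orthonormal and independent of $D$. By (8), replacing every $\Phi_i$ by $\Phi$ changes the last expression by at most $(\mathbf EU^2)^{1/2}/(\delta\sqrt k)=o(1)$.

Now apply Lemma 1 with $y=W$, conditionally on $D$, $Z$ and the random numbers of $T$. We obtain

$$\mathbf E\,\phi\bar a=\mathbf E\,\Phi\mathbf 1\{|U|<K\}-n^{-1/2}\,\mathbf E\,\Phi U\rho+o(1)=\mathbf E\phi+o(1).$$

Since $\phi(\bar a-1)=|\bar a-1|$, the lemma follows. □

**Proof of Theorem 1.** (a) Take $\delta=0$ and $K=\infty$ in (6). Apply Lemma 1 with $y=(m(X_i))_{i\le n}$ and with $\xi$ as the Gaussian vector, at unit scale. This gives $\sum_{i\ge1}\mathbf E\,\xi_is_i+\mathbf Es_0=n$. By (7),

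$$\sum_{i=1}^n\mathbf E(s_i-\xi_i)^2\le n(V-1)+\mathbf E(2s_0-s_0^2/\pi^2)\le n(V-1)+\pi^2 .$$

Use the first $n-1$ pairs as the training sample, and regard $s_n$ as a function of the last pair $(x,w)$. By symmetry, the denoiser $w-s_n$ has expected loss at most $V-1+\pi^2/n$.

Replace $s_n$ by the average of $40n^3$ simulated values of $\sqrt nZ_nU$, storing the random numbers used. Each value is unbiased and bounded by $2n$. The expected loss grows by at most $1/(10n)$, which proves (2).

For the predictor take $\hat f(x,w_0)$, with $w_0$ drawn uniformly from $[0,1]$. On this interval the density of $W$ given $X$ is at least $(2\pi)^{-1/2}e^{-(B+1)^2/2}$, which gives the claim.

(b) Write $m$ also for the vector $(m(X_i))_{i\le n}$. Draw $\zeta\sim\mathcal N(0,1)$ and put

$$\tilde W=Y-(Z^TY/n)Z+\zeta Z/\sqrt n .$$

Let $f_i$ be the output of the learner on $(X_j,\tilde W_j)_{j\ne i}$, truncated at $B$. Define

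$$T=\frac1n\sum_iZ_i\,[Y_i-f_i(X_i,\tilde W_i)],\qquad e_i=m(X_i)-f_i(X_i,\tilde W_i).$$

Let $\alpha=Z^Tm/\sqrt n$. Given $X$ and $Z$, the vector $\tilde W$ is $\mathcal N(m-\alpha Z/\sqrt n,I_n)$ and is independent of $Z^T\xi$. Since $T-\theta=(Z^T\xi+Z^Te)/n$, we get $V-1=\mathbf E(Z^Te)^2/n$.

Let $\mathbf E_0$ refer to the law under which $\tilde W=m+\eta$, with $\eta$ standard normal and independent of $(X,Z)$. Under this law $Z$ is independent of $(X,\eta,e)$, and $\mathbf E_0\|e\|^2\le n\,\mathbf EL(\hat f)$. With $\beta=Z^T\eta/\sqrt n$,

$$V-1=n^{-1}\,\mathbf E_0(Z^Te)^2R,\qquad R=\exp(-\alpha\beta-\alpha^2/2).$$

Put $t=1/(1+B^2)$. Expanding $(\beta+(1+t)\alpha)^2\ge0$ shows that

$$R\le\exp\frac{(\beta-t\alpha)^2}{2(1+2t)} .$$

Let $G$ be the event $\|\eta-tm\|^2\le n(1+3t/2)$. Since $t^2B^2\le t$, Gaussian concentration gives $\mathbf P_0(G^c)\le e^{-cn}$. Choose $r>1$ with $r(1+3t/2)<1+2t$ and $r(r-1)B^2<1$.

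We use the standard bound $\mathbf E\exp\{(Z^Tv)^2/2\}\le(1-\|v\|^2)^{-1/2}$ for $\|v\|<1$. It shows that on $G$ the mean of $R^r$ over $Z$ is at most $C$. By the Hölder and Khintchine inequalities, on $G$ the mean of $(Z^Te)^2R$ over $Z$ is then at most $C\|e\|^2$.

The same bound gives $\mathbf E_0R^r=\mathbf E\exp\{r(r-1)\alpha^2/2\}\le C$. Since $|Z^Te|\le2Bn$, Hölder's inequality shows that $G^c$ contributes at most $Cne^{-cn}$ to $V-1$. This proves (3). □

**Proof of Theorem 2.** (a) Since $\Lambda\le1+B^2$, we need only consider those $P$ for which $V\le1+B^2$. Use the notation of Lemma 3.

The learner takes $n-k$ pairs as $D_0$ and forms $\lceil n^{1/8}\rceil$ further blocks of $k-1$ pairs. For each block it approximates $s_n$, evaluated on $D_0$, the block and $(x,w)$, by $n^2$ simulations. Let $\hat s(x,w)$ be the average over blocks. With $\|\cdot\|$ the $\mathbf L^2$ norm for a new pair,

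$$\mathbf E\|\hat s-\bar s\|^2\le C(n^{-1/8}+n^{-1}).$$

Consider $f_\lambda=[w-\lambda\hat s(x,w)]_B$ for $\lambda$ in a grid of mesh $1/\lceil\log n\rceil$ in $[0,1]$. Using $k$ further pairs and Lemma 2, select $\hat f$ with the least estimated loss. In total $n+o(n)$ pairs are used, and $L(\hat f)\le\min_\lambda L(f_\lambda)+o_P(1)$. Moreover

$$L(f_\lambda)^{1/2}\le(1-2\lambda\bar a+\lambda^2\bar b)^{1/2}+\|\hat s-\bar s\|.$$

On the event $\bar b\le1+B^2$, take the grid point nearest to $1/\max(1,\bar b)$. Since $\bar a=1+o_P(1)$, we get

$$L(\hat f)\le1-1/\max(1,\bar b)+o_P(1).$$

Also $\bar b\ge\bar a^2=1+o_P(1)$. As $\Lambda$ is a Lipschitz function of $L$, it follows that $\Lambda(\hat f)\le\bar b+o_P(1)$. On the complementary event this inequality is trivial. Since $\Lambda$ is bounded,

$$\mathbf E\Lambda(\hat f)\le\mathbf E\bar b+o(1)\le V+o(1).$$

(b) We use a one-step estimator with sample splitting, as in Bickel (1982) and Schick (1986). Split the observations into blocks $0,\dots,J$ of size $l=\lfloor n'/(J+1)\rfloor$. Choose $J=J(\varepsilon,B)$ so that $(1+B^2)/J<\varepsilon/2$ and $(J-1)l\ge n$ for large $n$.

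Let $\bar\theta$ be the mean of $Z_iY_i$ over block $0$, and let $\Delta=\theta-\bar\theta$. All moments of $\sqrt n\,\Delta$ are bounded. In the other blocks put

$$\tilde W_i=Y_i-\bar\theta Z_i=m(X_i)+\eta_i,\qquad \eta_i=\xi_i+\Delta Z_i .$$

For each $j\ge1$, run the learner on $n$ pairs $(X_i,\tilde W_i)$ outside blocks $0$ and $j$. Call its truncated output $f_j$. Compute the estimate $\hat a_j$ of Lemma 2 on block $j$, and truncate it at $1+B$. For $i$ in block $j$ put

$$v_i(\lambda)=\tilde W_i+\lambda\,[\tilde W_i-f_j(X_i,\tilde W_i)-\hat a_j\tilde W_i].$$

Let $v_i=v_i(\lambda_j)$, where $\lambda_j\in[0,2(1+B^2)]$ minimizes the sum of squares in the block. Writing $\langle\cdot\rangle$ for the average over blocks $1,\dots,J$, define $T=\bar\theta+\langle Zv\rangle$.

Condition on block $0$, all pairs $(X_i,\tilde W_i)$ and the learner's random numbers. Then the $v_i$ are fixed, and the $Z_i$ are independent with means $\tanh(\Delta\eta_i)$. Using $|v_i|\le C(1+|\eta_i|)$ and $|\tanh x-x|\le|x|^3$, we obtain

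$$Jl\,\mathbf E(T-\theta)^2\le\mathbf E\langle v^2\rangle+2Jl\,\mathbf E\,\Delta^2(\langle v\eta\rangle-1)^2+o(1). \tag{9}$$

All moments of $\langle v^2\rangle$ and $\langle v\eta\rangle$ are bounded. Given $\Delta$, the $\chi^2$ divergence of the law of $\eta_i$ from $\mathcal N(0,1)$ is $\cosh(\Delta^2)-1$. So the pairs $(X_i,\tilde W_i)$ are jointly within total variation $O(\sqrt n\,\mathbf E\Delta^2)=o(1)$ of a regression sample. It therefore suffices to show, for a regression sample, that

$$\langle v\eta\rangle=1+o_P(1),\qquad \langle v^2\rangle\le J^{-1}\sum_j\Lambda(f_j)+o_P(1). \tag{10}$$

In that case $f_j$ is independent of block $j$. Put $a=a(f_j)$ and $b=b(f_j)$. By Lemma 2 and Chebyshev's inequality, uniformly in $\lambda$, the block mean of $v(\lambda)\eta$ is $1+o_P(1)$. Likewise the block mean of $v(\lambda)^2$ is

$$\mathbf E\big[\{W+\lambda(W-f_j-aW)\}^2\mid f_j\big]+o_P(1).$$

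At $\lambda=0$ this expectation is at most $1+B^2$. If $L(f_j)<L_0$, then (5) gives $2a\ge2a-b>1/(1+B^2)$. So $\lambda=1/a$ is allowed, and it gives the value

$$b/a^2\le1/(2a-b)=1/(1-L(f_j)).$$

This proves (10). By (9), $V(T,P)\le(1+1/J)\,\mathbf E\Lambda(\hat f)+o(1)$, as required. □

**Proof of Theorem 3.** Apply Theorem 2(a) to a polynomial estimator. By Lemma 2, choose between its output $\hat f$ and $[L_0w]_B$ on a fresh sample. By Jensen's inequality the result has expected loss at most

$$\mathbf E[1-1/\Lambda(\hat f)]+o(1)\le1-1/(V+\varepsilon)+o(1).$$

Hence $V_{\rm pol}\ge1/(1-L_{\rm pol})$.

Conversely, note that $L_{\rm pol}\le L_0$. Take a polynomial learner with expected loss at most $L_{\rm pol}+\varepsilon$ for large $d$. By Markov's inequality, its loss is at most $L_{\rm pol}+2\varepsilon$ with probability at least $\varepsilon/(1+2\varepsilon)$. Repeat it on a fixed large number of independent samples and select by Lemma 2. The loss is now at most $L_{\rm pol}+3\varepsilon$ with probability at least $1-\varepsilon$. Apply Theorem 2(b) and let $\varepsilon\to0$.

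The last assertion follows from the passage from denoisers to predictors in the proof of Theorem 1(a). □

**Proof of the Corollary.** Least squares over a $d^{-1}$-net of the sphere, of size at most $(3d)^d$, has expected loss $O(1/d+d\log d/n)$. Theorem 1(b) gives the first claim.

Let $M=B\cos(2\pi\omega)$ and $L_*=\mathbf E\operatorname{Var}(M\mid M+\xi)>0$. The identity of Brown (1971) states that $L_*=1-I_B$. The law of $\sqrt d\,u^TX\bmod1$ does not depend on $u$ and tends to the uniform law. So step function approximations to $w\mapsto\mathbf E[M\mid M+\xi=w]$ give $L_{\rm pol}\le L_*$.

Suppose that a polynomial learner, using $n$ observations, has expected loss at most $L_*-\varepsilon$ for all $u$ and all large $d$. Choose $\tau$ with $nd^{-\tau}\to0$. Given $n+1$ samples $(X_i,\omega_i)$ as in (H), put $M_i=B\cos(2\pi\omega_i)$ and $W_i=M_i+\xi_i$. Train on the first $n$ pairs, truncate at $B$, and accept with probability

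$$[\hat f(X_{n+1},W_{n+1})-M_{n+1}]^2/(4B^2).$$

If the $\omega_i$ are independent of the $X_i$, the acceptance probability is at least $L_*/(4B^2)$. Otherwise $\mathbf E|M_i-m(X_i)|\le Cd^{-\tau}$, so the pairs are within total variation $o(1)$ of a regression sample. The acceptance probability is then at most $(L_*-\varepsilon)/(4B^2)+o(1)$. This contradicts (H). Hence $L_{\rm pol}=L_*$, and Theorem 3 applies.

Finally, for any $\varepsilon>0$ the law of $\cos(2\pi\omega)$ is a mixture that gives weight $1-\varepsilon$ to a density with finite Fisher information $I'$. Fisher information is convex and decreases under convolution, so $I_B\le I'/B^2+\varepsilon$. Thus $I_B\to0$. □

For Theorems 4 and 5 we need one more lemma. It combines the hybrid argument of Yao (1982) with boosting by splitting and merging cells (Mansour and McAllester (2002), Kalai and Servedio (2005)).

Let $(X,\ell)$ have any law, with a label $\ell$ taking at most 16 values. Let $Q_A$ be its conditional law given $X\in A$, and let $\bar Q_A$ be the product of the two marginals of $Q_A$. A randomized test $\psi$ on $n$ observations *exposes* $A$ if

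$$Q_A^n(\psi=1)-\bar Q_A^n(\psi=1)\ge1/3 .$$

**Lemma 4** *With a number of observations and calls to $\psi$ polynomial in $n$ and $1/\varepsilon$, one can construct a partition whose exposed cells have expected total probability at most $\varepsilon$. The number of cells, and the number of calls needed to locate a point, are also polynomial.*

*Proof.* For a partition $\Pi$, let $p_\Pi(x)$ be the vector of label probabilities in the cell of $x$. Put $\Gamma(\Pi)=\mathbf E\|p_\Pi(X)\|^2\in[0,1]$. Let $1/\alpha$ be an integer, $K=(1+1/\alpha)^{16}$ and $M=nK/\alpha^2$. Starting from the trivial partition, we perform $\alpha^{-2}$ rounds. Each begins with a partition $\Pi$ into at most $K$ cells.

*Splitting.* Draw $M$ new observations. In every cell $A$ that receives at least $2n$ of them, choose $i$ uniformly from $\{1,\dots,n\}$. Fill the first $i-1$ arguments of $\psi$ with observations from $Q_A$. Fill the last $n-i$ with observations from $\bar Q_A$, obtained by taking covariate and label from different observations. Fix the random numbers of $\psi$. This leaves a function $\psi_A(x,\ell)\in\{0,1\}$. Split $A$ according to the vector $\psi_A(x,\cdot)$, and call the resulting partition $\Pi'$.

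Let $\Delta_A=\int\psi_A\,d(Q_A-\bar Q_A)$. If $A$ is exposed, telescoping over $i$ shows that $\Delta_A$ has mean at least $1/(3n)$. Since $\psi_A(x,\cdot)$ is constant on the new cells,

$$\Delta_A=\mathbf E\big[\psi_A(X,\cdot)^T(p_{\Pi'}-p_\Pi)(X)\mid X\in A\big],\qquad \Delta_A^2\le16\,\mathbf E\big[\|p_{\Pi'}-p_\Pi\|^2\mid X\in A\big].$$

By the Chernoff bound, a cell of probability at least $4n/M$ receives $2n$ observations with probability at least $1/3$. The other cells have total probability at most $4\alpha^2$. So, if the exposed cells have total probability $\beta$, splitting raises $\Gamma$ in expectation by at least $cn^{-2}(\beta-4\alpha^2)$.

*Merging.* Estimate the label probabilities in each cell of $\Pi'$ by frequencies in $M$ new observations, using zero in empty cells. Round them to multiples of $\alpha$, obtaining $\tilde p$. Merge cells with equal $\tilde p$. At most $K$ cells remain.

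Since $\tilde p$ is constant on merged cells, $\Gamma$ falls by at most the mean square of $p_{\Pi'}-\tilde p$. In a cell of probability $u$, the frequencies have mean squared error at most $C/(Mu)$. The expected fall is therefore at most $C(\alpha^2+K/M)\le C\alpha^2$.

Sum over the rounds and use $0\le\Gamma\le1$. The average of $\mathbf E\beta$ over the rounds is at most $Cn^2\alpha^2$. Choose $\alpha$ to make this at most $\varepsilon$, and output the initial partition of a uniformly chosen round. A point is located by following the rounds, with at most 16 calls in each. □

**Proof of Theorem 4.** Model (4) is preserved, with the same $\theta$, when the law of $X$ is conditioned or reweighted. It is also preserved when $X$ is made independent of $(Z,Y)$. In that case $g$ and $m$ become constants, and the slope becomes the overall crude contrast.

Suppose $\theta$ is estimable. For $\eta>0$, let the test $\psi_\eta$ estimate both $\theta$ and the overall crude contrast within $\eta/4$, with total failure probability at most $0.01$. It outputs 1 if the two estimates differ by more than $\eta/2$. This test is polynomial in $d$ and $1/\eta$. Under a law (4), with probability at least $0.99$, it outputs 0 if $X$ is independent of $(Z,Y)$, and 1 if the crude contrast differs from $\theta$ by more than $\eta$.

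(a) With label $(Z,Y)$, the test $\psi_\varepsilon$ exposes every $A$ with $|\theta_A-\theta|>\varepsilon$. Since $|\theta_A-\theta|\le2$, Lemma 4 gives the required partition with accuracy $3\varepsilon$.

Conversely, suppose we have such a partition with $K$ cells. Since $\mathbf P(Z=z\mid X)\ge1/4$, the empirical version of $\sum_A\mathbf P(X\in A)\theta_A$ on $M$ new observations has mean absolute error at most $C\sqrt{K/M}$.

(b) Take the label $(Z,Z',Y,Y')$. For each of the 15 nonempty sets $F\subseteq\{-1,1\}^2$, retain the observations with $(Z',Y')\in F$ and apply $\psi_\eta$ to their triples $(X,Z,Y)$. Let $\psi=1$ if any of these tests outputs 1.

The retention probability $w_F(X)=\mathbf P\{(Z',Y')\in F\mid X\}$ is at least $1/16$. A polynomial sample therefore supplies all the tests with probability at least $0.99$. If it does not, put $\psi=0$.

Under $\bar Q_A$ the retained covariates are independent of the retained labels, so $\psi=1$ with probability at most $0.15$. Under $Q_A$ the retained triples satisfy (4) with $\theta=0$. Write $\mathbf E_A$ for expectation given $X\in A$, and put $u=g-\mathbf E_Ag$, $v=m-\mathbf E_Am$ and

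$$H(w)=\mathbf E_Aw\;\mathbf E_Awuv-\mathbf E_Awu\;\mathbf E_Awv .$$

The covariance of the retained $Z$ and $Y$ is $H(w_F)/(\mathbf E_Aw_F)^2$. Their crude contrast is this covariance divided by the variance of $Z$, so it has absolute value at least $|H(w_F)|$. Thus, if $A$ is not exposed, $|H(w_F)|\le\eta$ for all $F$.

Now $H$ is a quadratic form, and $w_F$ is additive in $F$. By polarization, $|H(w)|\le C\eta$ for every combination $w$ of the four singleton weights with coefficients bounded by 4. The functions

$$1\pm uv=\mathbf E[\,1\pm(Z'-\mathbf E_Ag)(Y'-\mathbf E_Am)\mid X\,]$$

are such combinations, and direct calculation gives

$$H(1+uv)-H(1-uv)=2\,\mathbf E_Au^2v^2+2(\mathbf E_Auv)^2 .$$

So $\mathbf E_Au^2v^2\le C\eta$ on every unexposed cell. Apply Lemma 4, taking both its accuracy and $\eta$ equal to $c\varepsilon$. □

**Proof of Theorem 5.** (a)⇒(b). We first split each noisy label in two, by a cloning device of the kind used by Brennan, Bresler and Huleihel (2019). Put $\kappa=\gamma/2$. Given a label $\ell=\chi(X)e$, draw signs $(z,z')$ with probabilities

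$$\tfrac14\,[\,1+\ell(z+z')/2+\kappa^2zz'\,]. \tag{11}$$

These numbers are nonnegative and sum to one. Since $\chi^2=1$, their conditional mean given $X$ is $\tfrac14(1+\kappa\chi z)(1+\kappa\chi z')$. Splitting both labels thus produces duplicated observations with $g=\kappa\chi_1$ and $m=\kappa\chi_2$.

Apply Theorem 4(b) with accuracy $\kappa^4\varepsilon^4$, and let $\bar\chi_1,\bar\chi_2$ be the cell means. Since $|\chi_j-\bar\chi_j|\ge1-|\bar\chi_j|$, Jensen's inequality gives

$$\mathbf E\,[\,1-\max_j|\bar\chi_j(X)|\,]\le\varepsilon .$$

Estimate the cell means from a new sample, with mean absolute error at most $\varepsilon$ at a random $X$. In each cell choose the index $j$ whose estimate is larger in absolute value, and let $h$ be the sign of that estimate. The error probability is at most $C\varepsilon$.

(b)⇒(c). Write $g=a+b\chi_1$ and $m=a'+b'\chi_2$, taking $b=0$ or $b'=0$ when the function is almost surely constant. Then $|a|+|b|\le1/2$ and $|\theta|+|a'|+|b'|\le1$.

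Suppose first that $|b|,|b'|\ge\varepsilon$, and put $\gamma=\varepsilon/2$. Given $(X,Z,Y)$, draw independent signs with means

$$\gamma(Z-a)/b\qquad\text{and}\qquad\gamma(Y-\theta Z-a')/b' .$$

Given $X$, these signs have means $\gamma\chi_1$ and $\gamma\chi_2$, and their product has mean $\gamma^2\chi_1\chi_2$. They therefore have exactly the law required in (b).

The five parameters are unknown. Let $n$ be the sample size in (b). We run its algorithm at every point of a grid of mesh $c\varepsilon^2/n$ with $|b|,|b'|\ge\varepsilon/2$, truncating the two means at 1. At the grid point nearest the truth, the input is within total variation $\varepsilon$ of the required one.

Let $\mathcal A$ consist of the four level sets of $(j,h)$ from every run, together with the whole cube. This family has polynomial size. It contains a partition $\Pi$ into at most four sets such that

$$\mathbf E\sum_{A\in\Pi}\min\Big\{\min_u\int_A(g-u)^2dq,\ \min_u\int_A(m-u)^2dq\Big\}\le C\varepsilon, \tag{12}$$

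where $q$ is the law of $X$. If $|b|<\varepsilon$ or $|b'|<\varepsilon$, the trivial partition satisfies (12).

We do not need to identify $\Pi$. Start from $\hat g=0$. Consider all moves that overwrite $\hat g$ on some $A\in\mathcal A$ by a constant from an $\varepsilon$-grid in $[-1/2,1/2]$. Estimate the resulting decreases of $\mathbf E(Z-\hat g)^2$ within $\varepsilon$ on a new sample. Make a move whose estimated decrease is at least $2\varepsilon$, and repeat until there is none.

When the estimates are accurate, there are at most $1/\varepsilon$ moves, and we never allow more. By Hoeffding's inequality, polynomial samples make all estimates accurate with probability at least $1-\varepsilon$. On that event, for every $A\in\mathcal A$,

$$\int_A(\hat g-g)^2dq\le\min_u\int_A(g-u)^2dq+C\varepsilon .$$

Construct $\hat\mu_z$ in the same way, with constants in $[-1,1]$ and loss $\mathbf E(Y-\hat\mu_z)^2\mathbf 1\{Z=z\}$. Since $1/4\le\mathbf P(Z=z\mid X)\le3/4$,

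$$\int_A(\hat\mu_z-\theta z-m)^2dq\le3\min_u\int_A(m-u)^2dq+C\varepsilon .$$

On each cell of $\Pi$, bound one of the two errors by a constant and the other by the Cauchy–Schwarz inequality. By (12), the expectation in (c) is at most $C\sqrt\varepsilon$. Rescaling $\varepsilon$ gives (c).

(c)⇒(a). On a new sample, average the bounded variable

$$\frac{\hat\mu_1(X)-\hat\mu_{-1}(X)}2+\frac{Z\,[Y-\hat\mu_Z(X)]}{1+Z\hat g(X)} .$$

Its conditional mean given $X$ and the fitted functions is

$$\theta+\sum_{z=\pm1}\frac{(g-\hat g)(\theta z+m-\hat\mu_z)}{2(1+z\hat g)} .$$

By (c), the average of $\lceil\varepsilon^{-2}\rceil$ terms estimates $\theta$ with mean absolute error at most $C\varepsilon$. □
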